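\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{note*}{Notation}

\newcommand{\cmeta}{\textsf{\textup{CMETA}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\XT}{\mathbf{X}_T}
\newcommand{\Lsig}{\tilde L}

\title{A Short Proof for Tracking Significant Shifts\\ in Nonparametric Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit contextual bandits whose Lipschitz mean rewards vary with time. The main theorem of \citet{suk23} states that their algorithm \cmeta{} adapts to unknown {\em experienced significant shifts}: up to logarithms, each phase of $n$ rounds between shifts contributes $K^{\frac{1}{2+d}}n^{\frac{1+d}{2+d}}$ to the dynamic regret.

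We give a short, self-contained proof for the same algorithm and the same notion of shift. It follows one context at a time, sums only nonnegative gaps, and bounds each replay separately, so that the nesting of replays never has to be analyzed. The resulting bound holds with high probability, and has $\log^{5/2}T$ in place of $\log^3T$.
\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly sees a context $X_t\in[0,1]^d$, chooses one of $K$ arms, and observes the reward of that arm alone. When mean rewards vary with time, the learner is compared with the best arm at each round and context. Many changes in rewards are harmless for this purpose, because they are small or occur away from the contexts that arrive.

\citet{suk23} make this precise for Lipschitz rewards. They record an {\em experienced significant shift} only when no arm remains safe at the current context. Their algorithm \cmeta{} attains regret $\tilde O\big((K(\Lsig+1))^{\frac1{2+d}}T^{\frac{1+d}{2+d}}\big)$ without knowing the number $\Lsig$ of such shifts. It eliminates arms locally, and at random times launches {\em replays} that give eliminated arms another trial.

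The original analysis is long for two reasons. Replays of different lengths use different discretizations, so estimates must be transferred between levels. Also, regret is split into differences against two reference arms. These differences can be negative, so the rounds must be divided exactly among replays that interrupt one another.

Our proof avoids both difficulties. Bins are handled in one lemma, whose conclusion concerns the gaps of an arm at a single point. What remains is an argument about random intervals, in which every term is nonnegative and counting a round twice does no harm. The only concentration tool is a standard martingale inequality, whose short proof we include.

\subsection{Other Related Work}

\paragraph{Nonparametric Contextual Bandits.}
Binning and local elimination were developed for stationary rewards by \citet{rigollet10} and \citet{perchet13}. The closest work is \citet{suk23}, to whom the model, the notion of shift, the algorithm and the rate are due. We know of no other proof of their theorem.

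\paragraph{Non-Stationary Bandits.}
Randomly scheduled re-exploration goes back to \citet{auer19} and \citet{chen19}. \citet{abbasi23} adapt to the number of best-arm changes, and \citet{suk22} introduced significant shifts. Later work treats rewards that are smooth in time \citep{suk24} and a continuum of arms \citep{nguyen25}. By a different method, \citet{zhang26} obtains $\tilde O(\sqrt{(S+1)KT})$ regret against sequences of arms with $S$ switches, for all $S$ at once. That result is not contextual.

We reuse three ideas of \citet{suk22,suk23}, and prove each in the form we need: a restart implies a shift; a well-timed replay exposes a {\em bad segment}; and ordering arms by eviction time gives a harmonic sum. Our contribution is to run the bad-segment argument at a fixed context and for every replay, and to pay for it by the charging argument of Lemma~\ref{lem:charges}.

\section{Problem Formulation}

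\subsection{Contextual Bandits with Changing Rewards}

Let $K,T\ge2$. The pairs $(X_t,Y_t)\in[0,1]^d\times[0,1]^K$, $t\in[T]$, are independent, with laws fixed in advance, and each $X_t$ has law $\mu$. At round $t$ the learner sees $X_t$, plays $\pi_t\in[K]$ and observes $Y_t^{\pi_t}$. The mean rewards, the {\bf gaps} and the {\bf dynamic regret} are
\[
f_t^a(x)\doteq\E[Y_t^a\mid X_t=x],\qquad
\delta_t^a(x)\doteq\max_{b\in[K]}f_t^b(x)-f_t^a(x),\qquad
R_T\doteq\sum_{t=1}^T\delta_t^{\pi_t}(X_t).
\]

\begin{note*}
Throughout,
\[
\alpha\doteq\frac{1+d}{2+d}\ge\frac12,\qquad \beta\doteq1-\alpha=\frac1{2+d}.
\]
Intervals are sets of consecutive rounds, and $\XT\doteq(X_1,\dots,X_T)$. For an interval $I$ and a set $B$, let $I(B)\doteq\{t\in I:X_t\in B\}$.
\end{note*}

\subsection{Nonparametric Setting}

For each {\bf level} $r\in\{1,\frac12,\frac14,\dots\}$, partition $[0,1]^d$ into dyadic cubes of side $r$, called {\bf bins}. These partitions are nested. Let $r_n$ be the largest level not exceeding $(K/n)^\beta$.

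\begin{assumption}[Lipschitz Rewards]\label{a:lip}
$|f_t^a(x)-f_t^a(y)|\le\|x-y\|_\infty$ for all $t,a,x,y$. In particular, every gap $\delta_t^a$ is $2$-Lipschitz.
\end{assumption}

\begin{assumption}[Density Lower Bound]\label{a:dens}
For some $c_d>0$, every bin $B$ of side $r$ has $\mu(B)\ge c_dr^d$.
\end{assumption}

Assumption~\ref{a:dens} is the lower half of the strong density condition of \citet{suk23}. We do not need the upper half.

\section{Results Overview}

\subsection{Experienced Significant Shifts}

\begin{defn}[\citealp{suk23}]\label{def:shift}
Arm $a$ is {\bf unsafe at $x$ on $I$} if there is a bin $B\ni x$, of side $r$ and with $n\doteq|I(B)|\ge1$, such that
\begin{equation}\label{eq:star}
\sum_{t\in I(B)}\delta_t^a(X_t)\ge\sqrt{Kn}+rn.\tag{$\star$}
\end{equation}
Otherwise it is {\bf safe} there. Set $\tau_0=1$. The {\bf experienced significant shift} $\tau_{i+1}$ is the first round $t\in(\tau_i,T]$ at which each arm is unsafe at $X_t$ on some subinterval of $[\tau_i,t]$. If there are $\Lsig$ shifts, set $\tau_{\Lsig+1}\doteq T+1$. The {\bf phases} are the intervals $P_i\doteq[\tau_i,\tau_{i+1})$, $0\le i\le\Lsig$.
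\end{defn}

The phases are determined by $\XT$. Beyond that, we use only the following property.

\begin{fact}\label{fact:safe}
For each $t\in P_i$, some arm is safe at $X_t$ on all subintervals of $[\tau_i,t]$.
\end{fact}

For $t>\tau_i$ this is the definition. For $t=\tau_i$ it holds because \eqref{eq:star} is impossible when $n=1$.

\subsection{Main Result: Adaptive Upper Bound}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{a:lip} and~\ref{a:dens}, run \cmeta{} (Section~\ref{sec:alg}) with threshold constant $C_0\ge3600$. There is a constant $C$, depending only on $d$, $c_d$ and $C_0$, for which
\[
\mc R(\XT)\doteq C\log(K)\log^{5/2}(T)\sum_{i=0}^{\Lsig}(\tau_{i+1}-\tau_i)^{\frac{1+d}{2+d}}\,K^{\frac1{2+d}}
\]
satisfies both of the following.
\begin{enumerate}
\item[(i)] With probability at least $1-T^{-3}$, $R_T\le\mc R(\XT)$.
\item[(ii)] With probability at least $1-T^{-2}$ over $\XT$, $\E[R_T\mid\XT]\le\mc R(\XT)$.
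\end{enumerate}
\end{thm}

Part (ii) is Theorem~3 of \citet{suk23}, with $\log^3T$ improved to $\log^{5/2}T$. By Jensen's inequality, the sum is at most $(K(\Lsig+1))^\beta T^\alpha$, which is the rate quoted in the introduction.

\begin{rmk}[Conventions]
The condition $n\ge1$ is implicit in the original definition, since an empty bin would satisfy \eqref{eq:star} trivially. The sum includes the last phase, as in their Proposition~2. The display in their Theorem~3 omits that phase, a misprint which would make the bound zero when $\Lsig=0$.
\end{rmk}

\section{Algorithm}\label{sec:alg}

We describe \cmeta{} with its recursion unrolled. At each round $t$ it draws $\pi_t$ uniformly from a set $\mc A_t\subseteq[K]$.

\paragraph{Eviction Test.}
The advantage of arm $b$ over arm $a$ at round $t$ is estimated by
\[
\hat\delta_t(b,a)\doteq|\mc A_t|\big(Y_t^b\,\one\{\pi_t=b\}-Y_t^a\,\one\{\pi_t=a\}\big)\one\{a\in\mc A_t\}.
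\]
Let $I$ be an interval with $|I|\ge2$. Let $B=B_I(x)$ be the bin of side $r=r_{|I|-1}$ that contains $x$, and let $n=|I(B)|$. Arm $a$ is {\bf flagged at $x$ on $I$} if
\begin{equation}\label{eq:test}
\max_{b\in[K]}\sum_{t\in I(B)}\hat\delta_t(b,a)>\theta(n)+rn,
\qquad\theta(n)\doteq\sqrt{C_0K\log T\cdot(n\vee K\log T)}.
\end{equation}
The {\bf survivors} of any interval $I$ at $x$ are
\[
S(I,x)\doteq\{a\in[K]: a\text{ is flagged at $x$ on no subinterval of }I\}.
\]
This set is $[K]$ if $|I|\le1$, and it shrinks as $I$ grows. Shorter intervals are tested in coarser bins, so
\begin{equation}\label{eq:constant}
S(J,\cdot)\text{ is constant on }B_I(x)\text{ whenever }J\subseteq I.
\end{equation}

\paragraph{Replay Schedule.}
The algorithm runs in {\bf episodes}. An episode that opens at round $u$ uses independent coins
\[
Z^u_{m,s}\sim\text{Bernoulli}\big(m^{-\beta}(s-u)^{-\alpha}\big),\qquad u<s\le T,\quad m\in\{2,4,\dots,2^{\lceil\log_2T\rceil}\}.
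\]
If some $Z^u_{m,s}$ equals $1$, the largest such $m$ launches a {\bf replay} on the rounds $[s,s+m]$, and we set $N^u_s\doteq m+1$. Otherwise $N^u_s\doteq0$. The {\bf master} instance is launched at $u$ and has $N^u_u\doteq\infty$. Each $u$ opens at most one episode, so we may draw the coins for all $u$ before round $1$, independently of the environment.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
{\bf Algorithm} \cmeta{} \citep{suk23}. Open an episode at $u=1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Let $\sigma(t)\doteq\max\{s\in[u,t]:t<s+N^u_s\}$, the launch time of the newest unexpired instance.
\item Observe $X_t$. If $S([u,t),X_t)=\emptyset$, open a new episode: set $u\leftarrow t$ and $\mc A_t\doteq[K]$. Otherwise set $\mc A_t\doteq S([\sigma(t),t),X_t)$, which is nonempty.
\item Play $\pi_t$ uniformly at random from $\mc A_t$.
\end{enumerate}
\end{minipage}}
\end{center}

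\begin{rmk}[Relation to the Recursive Pseudocode]
In \citet{suk23}, a replay interrupts its parent and returns control when it expires, so the active instance is the one launched at $\sigma(t)$. Their local and master arm sets at $X_t$ are $S([\sigma(t),t),X_t)$ and $S([u,t),X_t)$. The printed eviction lines mix the bin just played with the next context, so they need interpreting. We follow their text and proofs (Section~4 and Appendix~D.3 there): a test evicts an arm from the bin where it was run and from that bin's descendants, arm sets are up to date when an arm is drawn, and a restart is triggered at the current context.
\end{rmk}

\section{Key Technical Highlights of Analysis}

The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}. This overview ignores logarithms and the factor $K^\beta$. Fix a context $x$ and an episode that opens at $u$. Call the rounds of the episode for which an instance is scheduled its {\em window}.

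\paragraph{$\bullet$ Inside a Phase, Survivors Have Small Gaps.}
Suppose an arm survives the first $h$ rounds of a window, all in one phase. In the bin around $x$, it has been sampled alongside a safe arm the whole time, because later replays only add arms. Its gaps at $x$ therefore sum to at most $h^\alpha$ (Lemma~\ref{lem:inside}). This conclusion mentions no bin and no reference arm.

\paragraph{$\bullet$ Crossing Shifts Costs One Extra Term.}
A window that starts at $s$ and crosses a shift may have evicted the arms that are now safe. Later replays still test its survivors. As a result, their gaps at $x$ sum to at most the target rate over the window plus $(s-u)^\alpha$ (Lemma~\ref{lem:across}). The master is the case $s=u$.

\paragraph{$\bullet$ The Schedule Cancels the Extra Term.}
If the next shift is $k$ rounds after $s$, a replay from $s$ reaches it with probability of order $k^{-\beta}(s-u)^{-\alpha}$. The expected extra cost is thus $k^{-\beta}$, which sums to $n^\alpha$ over a phase of length $n$ (Lemma~\ref{lem:charges}). So we can afford to charge each instance for its whole window, whether or not it is interrupted.

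\paragraph{$\bullet$ What Is No Longer Needed.}
The original proof splits episodes into blocks by level, compares played arms with a last master arm and a last safe arm, and classifies replays as proper replays or sub-replays with disjoint active intervals. It also times its detecting replays so that their level does not change. None of these steps appears here.

Nor do we transfer regret between levels. That step rests on comparing $\sum_{t\in I(B)}\delta_t^a(X_t)$ with $\mu(B)\sum_{t\in I}\delta_t^a(X_t)$ (their Appendix~B.2), which fails as stated when the gap vanishes on $B$ and is large elsewhere. We compare instead with the gaps at a fixed point of $B$, as the informal discussion in their Section~5 suggests.

\section{Conclusion}

The guarantee for \cmeta{} follows from three estimates: one for a window inside a phase, one for a window across phases, and one for the total charge of the schedule. Only the first compares arms or uses the density assumption. We have not tried to optimize the power of $\log T$, and it would be interesting to know how far it can be lowered for this algorithm.

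\appendix

\section{Useful Lemmas}\label{app:lemmas}

The symbol $\lesssim$ hides constants that depend only on $d$, $c_d$ and $C_0$. Put
\[
\lambda\doteq10\log T,\qquad
\Psi(I)\doteq\sum_{i=0}^{\Lsig}|I\cap P_i|^\alpha,\qquad
\Delta^a_x(I)\doteq\sum_{t\in I}\delta_t^a(x).
\]
The function $\Psi$ is monotone, and $\Psi(I)\ge|I|^\alpha$ by subadditivity. The sum in Theorem~\ref{thm:main} is $K^\beta\Psi([T])$. Since $R_T\le T$, the theorem is trivial unless $T\ge\max\{K,2^d,10\}$, which we now assume.

Let $\mc G$ be the set of centers of the bins of side $r_T$. Then $|\mc G|\le2^dT\le T^2$, and no test uses a finer level. We will define five good events $\mc E_1,\dots,\mc E_5$, each failing with probability at most $2T^6e^{-\lambda}=2T^{-4}$.

\subsection{A Martingale Inequality}

We use a standard form of Freedman's inequality \citep[cf.][Theorem~1]{beygelzimer11}. Write $\E_t$ for conditional expectation given the past of step $t$ in a filtration.

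\begin{lemma}\label{lem:mart}
For finite sequences, each of the following holds with probability at least $1-2e^{-\lambda}$.
\begin{enumerate}
\item[(a)] If $\eta>0$ is fixed and the $\xi_t$ are martingale differences with $|\xi_t|\le1/\eta$, then $|\sum_t\xi_t|\le\eta\sum_t\E_t\xi_t^2+\lambda/\eta$.
\item[(b)] If the $U_t\in[0,1]$ are adapted, $U=\sum_tU_t$ and $M=\sum_t\E_tU_t$, then $U\le2M+2\lambda$ and $M\le2U+4\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, both $\exp\big(\pm\eta\sum_t\xi_t-\eta^2\sum_t\E_t\xi_t^2\big)$ have mean at most $1$. Markov's inequality gives (a). Taking $\xi_t=U_t-\E_tU_t$ and $\eta=1/2$ gives $|U-M|\le M/2+2\lambda$, and hence (b).
\end{proof}

\subsection{Concentration of Estimates and Contexts}

Condition on $\XT$ and the schedule. Given the past, $\hat\delta_t(b,a)$ has mean
\[
\bar\delta_t(b,a)\doteq\big(f_t^b(X_t)\one\{b\in\mc A_t\}-f_t^a(X_t)\big)\one\{a\in\mc A_t\}.
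\]
This is always at most $\delta_t^a(X_t)$, and it equals $\delta_t^a(X_t)-\delta_t^b(X_t)$ when $a,b\in\mc A_t$. The difference $\hat\delta_t-\bar\delta_t$ is bounded by $2K$ and has conditional variance at most $2K$. Over $n$ fixed rounds, Lemma~\ref{lem:mart}(a) with $\eta=\frac12\sqrt{\lambda/(K(n\vee K\lambda))}$ bounds the absolute value of its sum by $3\sqrt{K\lambda(n\vee K\lambda)}\le\theta(n)/2$. A union bound over at most $T^6$ tuples $(I,B,a,b)$, with $B$ of side $r_{|I|-1}$, gives the event $\mc E_1$ on which
\begin{equation}\label{eq:E1}
\Big|\sum_{t\in I(B)}\big(\hat\delta_t(b,a)-\bar\delta_t(b,a)\big)\Big|\le\tfrac12\theta(|I(B)|).
\end{equation}

Next, without conditioning, apply Lemma~\ref{lem:mart}(b) to $\one\{X_t\in B\}$ and to $\delta_t^a(X_t)\one\{X_t\in B\}$. A union bound over the same $(I,B,a)$ gives the event $\mc E_2$ on which
\begin{equation}\label{eq:E2}
|I(B)|\le2|I|\mu(B)+2\lambda,\qquad
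\int_B\Delta^a_y(I)\,d\mu(y)\le2\sum_{t\in I(B)}\delta_t^a(X_t)+4\lambda.
\end{equation}

\subsection{Durations of Replays}

For $u<s\le T$ and $1\le h\le T$,
\begin{equation}\label{eq:tail}
\tfrac12\,h^{-\beta}(s-u)^{-\alpha}\le\Prob(N^u_s\ge h)\lesssim h^{-\beta}(s-u)^{-\alpha}.
\end{equation}
For the lower bound, use one coin with $m\in[h,2h]$. For the upper bound, sum the geometric series over dyadic $m\ge h/2$. The $N^u_s$ are independent of one another and of $\XT$.

\section{Proof of the \cmeta{} Regret Upper Bound (Theorem~\ref{thm:main})}\label{app:proof}

For an interval $E=[u,v]$ and $s\in E$, define the {\bf window} $W_s\doteq[s,s+N^u_s)\cap E$. If $E$ is an episode, then
\begin{equation}\label{eq:contain}
\mc A_t\supseteq S([s,t),X_t)\qquad\text{for all }t\in W_s.
\end{equation}
Indeed, either $t=u$ and $\mc A_t=[K]$, or $\sigma(t)\ge s$.

\subsection{Relating Episodes to Phases}

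\begin{lemma}[Flagged Arms Are Unsafe]\label{lem:sound}
On $\mc E_1$, an arm flagged at $x$ on $I$ is unsafe at $x$ on $I$. Moreover, $\sum_E\Psi(E)\le2\Psi([T])$, where the sum is over episodes.
\end{lemma}

\begin{proof}
If \eqref{eq:test} holds, then $n\ge1$. By \eqref{eq:E1} and $\bar\delta_t(b,a)\le\delta_t^a(X_t)$,
\[
\sum_{t\in I(B)}\delta_t^a(X_t)>\tfrac12\theta(n)+rn\ge\sqrt{Kn}+rn.
\]
Now let consecutive episodes open at $u<t$. Every arm is flagged, hence unsafe, at $X_t$ on a subinterval of $[u,t)$. By Fact~\ref{fact:safe}, $u$ and $t$ lie in different phases. So each phase meets at most two episodes.
\end{proof}

\subsection{Bounding the Gaps of Survivors Inside a Phase}

\begin{lemma}\label{lem:inside}
There is a deterministic $\Lambda$, with $1\le\Lambda\lesssim K^\beta\sqrt{\log T}$, for which the following holds on $\mc E_1\cap\mc E_2$. Let $W_s$ be a window of an episode, and let $I=[s,e]\subseteq W_s$ lie in a single phase. Then for every $x$ and every $a\in S(I,x)$,
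\[
\Delta^a_x(I)\le\Lambda|I|^\alpha.
\]
\end{lemma}

\begin{proof}
Let $h=|I|$ and $\varepsilon=(K/h)^\beta\sqrt{\log T}$. We must show $\Delta^a_x(I)\lesssim\varepsilon h$. Gaps are at most $1$, so we may assume $\varepsilon<1$, and then $h>K$. Let $B=B_I(x)$, with side $r$, and let $n=|I(B)|$. We first claim that
\begin{equation}\label{eq:empirical}
\sum_{t\in I(B)}\delta_t^a(X_t)\le2\theta(n)+2rn.
\end{equation}
This is clear if $n=0$. Otherwise let $t^*=\max I(B)$. By Fact~\ref{fact:safe}, some arm $b$ is safe at $X_{t^*}$ on all subintervals of $[s,t^*]$. For $t\in I(B)$, \eqref{eq:contain} and \eqref{eq:constant} give
\[
\mc A_t\supseteq S([s,t),X_t)=S([s,t),X_{t^*})=S([s,t),x).
\]
This common set contains $b$ by Lemma~\ref{lem:sound}, and $a$ by hypothesis. Hence $\delta_t^a(X_t)=\delta_t^b(X_t)+\bar\delta_t(b,a)$ for all $t\in I(B)$. The first terms sum to at most $\sqrt{Kn}+rn$, because $b$ is safe at $X_{t^*}$ on $[s,t^*]$. The second terms sum to at most $\frac32\theta(n)+rn$, by \eqref{eq:E1} and because $a$ is not flagged at $x$ on $I$. This proves \eqref{eq:empirical}.

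It remains to pass from the bin to the point $x$. We have $\frac12(K/h)^\beta\le r\le2(K/h)^\beta\le2\varepsilon$. Since $d\beta=1-2\beta$, Assumption~\ref{a:dens} gives
\[
\nu\doteq h\mu(B)\gtrsim h(K/h)^{1-2\beta}=\varepsilon^{-2}K\log T.
\]
Thus $\lambda\lesssim K\log T\lesssim\varepsilon^2\nu$. By \eqref{eq:E2}, $n\lesssim\nu$, and so $\theta(n)+rn+\lambda\lesssim\varepsilon\nu$. Assumption~\ref{a:lip}, \eqref{eq:E2} and \eqref{eq:empirical} now give
\[
\Delta^a_x(I)\le\frac1{\mu(B)}\int_B\Delta^a_y(I)\,d\mu(y)+2rh
\lesssim\frac{\varepsilon\nu}{\mu(B)}+\varepsilon h=2\varepsilon h.\qedhere
\]
\end{proof}

\subsection{Bounding the Gaps of Survivors Across Phases}

\begin{lemma}\label{lem:across}
There is a good event $\mc E_3$ such that the following holds on $\mc E_1\cap\mc E_2\cap\mc E_3$. Let $I=[s,e]$ lie in an episode that opens at $u$. Then for every $x\in\mc G$ and every $a\in S(I,x)$,
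\[
\Delta^a_x(I)\le50\Lambda\lambda\big(\Psi(I)+(s-u)^\alpha\big).
\]
\end{lemma}

\begin{proof}
Condition on $\XT$. Fix any $x\in\mc G$, any arm $a$ and any $u\le s\le e$, without reference to the run of the algorithm. Write $I=[s,e]$ and $\Delta=\Delta^a_x$.

From each $I\cap P_i$, repeatedly remove the shortest initial segment $J$ with $\Delta(J)>2\Lambda|J|^\alpha$, until there is none. Call the removed segments {\bf bad}. They do not depend on the schedule. Gaps are at most $1$, so a bad segment has $|J|>4$ and, by minimality, $\Delta(J)\le3\Lambda|J|^\alpha$. Adding the remainder in each phase,
\begin{equation}\label{eq:cut}
\Delta(I)\le2\Lambda\Psi(I)+3\Lambda\Sigma,\qquad\Sigma\doteq\sum_{J\text{ bad}}|J|^\alpha.
\end{equation}

Call a bad segment $J=[w,w+h)$ {\bf caught} if $N^u_z\ge h$ for some round $z\in(w,w+h/4]$. There are at least $h/8$ such rounds, and by \eqref{eq:tail} each succeeds with probability at least $\frac12h^{-\beta}(e-u)^{-\alpha}$. The bad segments are disjoint, so all these trials are independent. If $\Sigma>16\lambda(e-u)^\alpha$, the probability that no segment is caught is therefore at most
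\[
\exp\Big(-\frac{\Sigma}{16(e-u)^\alpha}\Big)\le\exp(-\lambda).
\]
A union bound over at most $T^6$ tuples $(x,a,u,s,e)$ gives the event $\mc E_3$, on which every tuple with $\Sigma>16\lambda(e-u)^\alpha$ has a caught segment.

Now take a tuple as in the statement, and suppose $J=[w,w+h)$ is caught at $z$. The interval $[z,w+h)$ lies in $W_z$ and in a single phase, and $a$ survives it at $x$. By the minimality of $J$, Lemma~\ref{lem:inside} and $\alpha\ge1/2$,
\[
\Delta(J)=\Delta([w,z))+\Delta([z,w+h))\le2\Lambda(h/4)^\alpha+\Lambda h^\alpha\le2\Lambda h^\alpha.
\]
This contradicts the badness of $J$. So no segment is caught, and
\[
\Sigma\le16\lambda(e-u)^\alpha\le16\lambda\big((s-u)^\alpha+\Psi(I)\big).
\]
Substituting in \eqref{eq:cut} finishes the proof.
\end{proof}

\subsection{Bounding the Total Charge of the Windows}

For an interval $E=[u,v]$ and $s\in E$, define the {\bf charge}
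\[
\kappa_s\doteq\Psi(W_s)+(s-u)^\alpha\,\one\{W_s\text{ meets more than one phase}\}.
\]

\begin{lemma}\label{lem:charges}
There is a good event $\mc E_4$ on which $\sum_{s\in E}\kappa_s\lesssim\lambda\Psi(E)$ for every interval $E\subseteq[T]$.
\end{lemma}

\begin{proof}
Condition on $\XT$, fix $E=[u,v]$, and write $N_s=N^u_s$. We have $\kappa_u=\Psi(E)$. The charges with $s>u$ are independent and lie in $[0,2\Psi(E)]$. By Lemma~\ref{lem:mart}(b) for $\kappa_s/(2\Psi(E))$ and a union bound over $E$, it suffices to show that their sum has mean $\lesssim\Psi(E)\log T$.

Let $Q=[w,w+n)$ be a nonempty set of the form $E\cap P_i$. It contributes to $\sum_{s>u}\kappa_s$ in three ways, and we bound the mean of each by \eqref{eq:tail}. All sums over $s$ below are restricted to $s>u$.
\begin{enumerate}
\item[(a)] {\em Windows that enter $Q$.} For $s<w$, we have $|W_s\cap Q|^\alpha\le n^\alpha\one\{N_s\ge w-s\}$. As $\alpha+\beta=1$, the total mean is
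\[
\lesssim n^\alpha\sum_{s<w}(w-s)^{-\beta}(s-u)^{-\alpha}
\le n^\alpha\sum_{s<w}\Big(\frac1{w-s}+\frac1{s-u}\Big)\lesssim n^\alpha\log T.
\]
\item[(b)] {\em Windows that start in $Q$.} For $s\in Q$, we have $|W_s\cap Q|^\alpha\le(N_s\wedge n)^\alpha\le\sum_{h=1}^nh^{-\beta}\one\{N_s\ge h\}$. The total mean is
\[
\lesssim\sum_{s\in Q}(s-u)^{-\alpha}\sum_{h=1}^nh^{-2\beta}\lesssim n^\beta\cdot n^{1-2\beta}\log T=n^\alpha\log T.
\]
\item[(c)] {\em Windows that start in $Q$ and leave it.} For $s\in Q$, the second term of $\kappa_s$ is at most $(s-u)^\alpha\one\{N_s\ge w+n-s\}$. The total mean is
\[
\lesssim\sum_{s\in Q}(w+n-s)^{-\beta}\lesssim n^\alpha.
\]
\end{enumerate}
Summing over $Q$ gives the claim.
\end{proof}

\subsection{Summing the Regret over Windows and Episodes}

Let $g_t(s,x)\in[0,1]$ be the average of $\delta_t^a(x)$ over $a\in S([s,t),x)$, or $0$ if that set is empty. Let $\ell$ be the number of episodes.

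\paragraph{$\bullet$ Reducing to One Context.}
Use the filtration generated by the schedule and by the contexts, rewards and plays so far. Both $\sigma(t)$ and $S([\sigma(t),t),\cdot)$ are determined before round $t$, and $X_t\sim\mu$ is independent of the past. Hence $U_t\doteq\delta_t^{\pi_t}(X_t)\one\{t\text{ opens no episode}\}$ satisfies $\E_tU_t\le\int g_t(\sigma(t),y)\,d\mu(y)$.

Moving $y$ to the center of its bin of side $r_T$ changes no survivor set, and changes each gap by at most $2r_T$. So Lemma~\ref{lem:mart}(b) gives the event $\mc E_5$ on which
\begin{equation}\label{eq:reduce}
R_T\le\ell+2\lambda+4Tr_T+2\max_{x\in\mc G}\sum_{t=1}^Tg_t(\sigma(t),x).
\end{equation}
From now on we work on $\mc E\doteq\mc E_1\cap\dots\cap\mc E_5$, which fails with probability at most $10T^{-4}\le T^{-3}$. Fix $x\in\mc G$.

\paragraph{$\bullet$ Bounding One Window.}
Let $W_s$ be a nonempty window of an episode, so that $\kappa_s\ge1$. For each arm $a$, the rounds $t\in W_s$ with $a\in S([s,t),x)$ form an initial segment $[s,e_a]$. In particular $a$ survives $[s,e_a)$ at $x$. Apply Lemma~\ref{lem:inside} if $W_s$ lies in one phase, and Lemma~\ref{lem:across} otherwise. In both cases,
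\[
\Delta^a_x([s,e_a])\le1+\Delta^a_x([s,e_a))\le51\Lambda\lambda\kappa_s.
\]
Relabel the arms so that $e_1\ge\dots\ge e_K$. Then $|S([s,t),x)|\ge a$ for $t\in[s,e_a]$, and so
\begin{equation}\label{eq:window}
\sum_{t\in W_s}g_t(s,x)\le\sum_{a=1}^K\frac{\Delta^a_x([s,e_a])}{a}\lesssim\log(K)\,\Lambda\lambda\,\kappa_s.
\end{equation}

\paragraph{$\bullet$ Adding Up.}
Every round $t$ of an episode $E$, except the first, belongs to the window $W_{\sigma(t)}$ of $E$. Since $g_t\ge0$, \eqref{eq:window} and Lemma~\ref{lem:charges} give
\[
\sum_{t\in E}g_t(\sigma(t),x)\le1+\sum_{s\in E}\sum_{t\in W_s}g_t(s,x)\lesssim\log(K)\,\Lambda\lambda^2\,\Psi(E).
\]
By Lemma~\ref{lem:sound}, $\ell\le\sum_E\Psi(E)\le2\Psi([T])$. Also $Tr_T\le K^\beta T^\alpha\le K^\beta\Psi([T])$. Thus \eqref{eq:reduce} yields
\[
R_T\lesssim\log(K)\log^{5/2}(T)\,K^\beta\,\Psi([T])\qquad\text{on }\mc E,
\]
which is part (i).

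For part (ii), Markov's inequality shows that $\Prob(\mc E^c\mid\XT)\le1/T$ with probability at least $1-T^{-2}$ over $\XT$. The bound in (i) depends only on $\XT$, and $R_T\le T$ always. For such $\XT$, therefore, $\E[R_T\mid\XT]$ exceeds that bound by at most $1$. Enlarging $C$ completes the proof. \hfill$\square$

\end{document}
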